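# A Short Regret Analysis of REAL-Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hamidi, Bayati and Gupta introduced REAL-Bandit for the $k$-armed contextual bandit whose $k\times d$ parameter matrix has rank $r$, and stated a regret bound of order $r(k+d)\log^2(kdT)$. We give a short, self-contained analysis of their algorithm. One least-squares lemma controls both of its estimators, and one inequality turns estimation error into regret. The printed theorem is false as it stands, so we prove a corrected form. With corrected constants and forcing parameter, the stated rate holds under a mild condition, for instance whenever at most $d$ arms are ever optimal. In general one more term appears, and we show that it cannot be removed.

## 1 Introduction

An online experiment loses reward whenever it offers a user an inferior option. Contextual bandit algorithms limit this loss while they learn which option suits which user. For linear rewards and i.i.d. contexts, forced-sampling algorithms have regret polylogarithmic in the horizon $T$ [6, 3]. They fit each arm separately, which is expensive when the number of arms $k$ and the dimension $d$ are both large.

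Hamidi, Bayati and Gupta [8] treat this case by assuming that the parameter matrix has small rank $r$. Their algorithm, REAL-Bandit, estimates the row space and then refits each arm inside it. Their Theorem 1 states regret of order $r(k+d)\log^2(kdT)$, and their abstract announces $r^2(k+d)$. The proof splits the regret into three cases. It uses a modified lemma from [3] and four further lemmas whose proofs are deferred to an extended version. We know of no other proof.

**Contributions.** *(1) One estimation lemma:* We bound the error of a refitted row by working in the $(r+1)$-dimensional space spanned by the estimated subspace and the true row. No subspace-angle theorem, inverse Gram matrix or matrix martingale inequality is needed. Adaptive sampling is handled by the monotonicity of a sum of squares and a scalar supermartingale, so the same lemma serves both estimators.

*(2) One regret inequality:* A wrong greedy choice exhibits a near-tie, and the margin condition counts near-ties. This gives the dependence $r^2(k+d)$. An inequality implicit in the assumptions then gives $r(k+d)$.

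*(3) A corrected statement:* We do not prove the printed inequality literally, because it is false (Proposition 1). We change its constants and its forcing parameter, and we add a term that matters only when the optimal arms outnumber the covariates. Remarks 1 and 2 list the changes.

**Other related literature.** Screening arms with a crude estimator, and finding an i.i.d. subsample inside adaptive data, are ideas from [6, 3]. Enclosing each arm's data between two independent samples is due to [8]. We have not seen the extended version of [8], and some of our steps may also occur there.

Least squares on an estimated subspace is analyzed for i.i.d. data in [9, Theorem 4] and [5]. Our bias estimate is the argument of Céa's lemma [4], and our projection estimate is standard in low-rank approximation (compare [1]). The use of a margin condition to square an estimation error follows [2]. The counterexample uses Assouad's method [10, Chapter 2]. As in [8], the accuracy of the underlying matrix estimator is a hypothesis; see [7] for such estimators.

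**Organization.** §2 and §3 describe the model and the algorithm. §4 contains the assumptions, the theorem and its proof. The lemmas are proved in Appendix A, and the counterexample is in Appendix B.

## 2 Setting and notation

Let $k\ge2$, and let $\mathbf B^\star\in\mathbb R^{k\times d}$ have rows $B^\star_\kappa$, $\kappa\in[k]$. In round $t$ a policy sees a context $X_t\sim\mathcal P$, pulls an arm $\pi_t$, and receives
$$y_t=\langle X_t,B^\star_{\pi_t}\rangle+\varepsilon_{\pi_t,t}.$$
All contexts and noise variables are independent, and $\mathbb E e^{\theta\varepsilon_{\kappa,t}}\le e^{\theta^2\sigma^2/2}$ for all real $\theta$. The gap of arm $\kappa$ at context $x$, and the regret, are
$$\Delta_\kappa(x)=\max_{\kappa'}\langle x,B^\star_{\kappa'}-B^\star_\kappa\rangle,\qquad R_T=\sum_{t=1}^T\mathbb E\,\Delta_{\pi_t}(X_t).$$

We write $\kappa^*(x)$ for a best arm, $\|\cdot\|$ for the Euclidean norm, $s_j(\cdot)$ for the $j$th largest singular value, and $\mathcal P_{\mathcal U}$ for $\mathcal P$ conditioned on a set $\mathcal U$. Put
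$$x_{\mathfrak n}=\sup_{\|v\|=1}\mathbb E\big[\|X\|\,\big|\,X=\|X\|v\big].$$

A law on $\mathbb R^d$ is *diverse* if $\Sigma=\mathbb E XX^\top$ has its eigenvalues in $[\gamma_{\min},\gamma_{\max}]$ and
$$\mathbb P\big(|\langle u,\Sigma^{-1/2}X\rangle|>x\big)\le2e^{-x^2/(2\sigma_X^2)}$$
for all unit vectors $u$ and all $x>0$. As in [8], $\sigma_X$ is treated as a constant. The letter $C$ denotes constants that depend only on $\sigma_X$ and may change from line to line.

We use two textbook concentration inequalities.

**(F1) Chernoff's bound.** Let $Z$ be a sum of independent Bernoulli variables. If $\mathbb EZ\ge\nu$, then $\mathbb P(Z<2\nu/3)\le e^{-\nu/18}$. If $\mathbb EZ\le\nu$, then $\mathbb P(Z>3\nu/2)\le e^{-\nu/18}$.

**(F2) Sample second moments.** Let $Y_1,\dots,Y_n$ be i.i.d. from a diverse law, let $W$ be a fixed subspace, and let $n\ge C(\dim W+x)$ with $x>0$. With probability at least $1-2e^{-x}$,
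$$\tfrac12n\gamma_{\min}\|u\|^2\le\sum_i\langle Y_i,u\rangle^2\le\tfrac32n\gamma_{\max}\|u\|^2\qquad\text{for all }u\in W.$$
This is [11, Theorem 5.39], applied to the whitened projections of the $Y_i$ on $W$.

## 3 Algorithm

We recall the procedure of [8]. For a set $\mathcal J$ of rounds, let $\mathcal J^\kappa=\{s\in\mathcal J:\pi_s=\kappa\}$.

**REAL-estimator.** Split $\mathcal J$ into its first $\lfloor|\mathcal J|/2\rfloor$ rounds $\mathcal J_1$ and the remaining rounds $\mathcal J_2$. Compute a matrix estimate $\bar{\mathbf B}$ from $\mathcal J_1$, and let $S$ be the span of its top $r$ right singular vectors. Then set
$$\widehat B_\kappa=\operatorname*{arg\,min}_{\beta\in S}\sum_{s\in\mathcal J_2^\kappa}\big(y_s-\langle X_s,\beta\rangle\big)^2,\tag{1}$$
taking the shortest minimizer if there are several. Two matrix estimators $\bar{\mathbf B}^F$ and $\bar{\mathbf B}^A$ are given. Their REAL-estimators are $\widehat{\mathbf B}^F$ and $\widehat{\mathbf B}^A$.

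**The REAL-Bandit algorithm.** The parameters are $h>0$ and $\rho$. Put $\tau=2\rho\log\rho$. Draw variables $f_t\in[k]\cup\{\varnothing\}$, independent of each other and of all contexts and noise, with
$$\mathbb P(f_t=\kappa)=\begin{cases}1/k,&t\le\tau,\\[2pt] \dfrac{\rho}{k(t-\rho\log\rho+1)},&t>\tau.\end{cases}$$
Round $t$ is *forced* if $f_t\ne\varnothing$, and then $\pi_t=f_t$. Let $\mathcal F_t$ be the set of forced rounds up to $t$. An unforced round has three steps.

1. Compute $\widehat{\mathbf B}^F$ from $\mathcal F_{t-1}$ and form the candidate set
$$\mathcal C_t=\Big\{\kappa:\max_{\kappa'}\langle X_t,\widehat B^F_{\kappa'}-\widehat B^F_\kappa\rangle\le\tfrac h2\|X_t\|\Big\}.$$
2. Let $\widehat{\mathcal K}_t$ be the union of the sets $\mathcal C_s$ over unforced rounds $s\in[t/2,t]$.
3. Compute $\widehat{\mathbf B}^A=\widehat{\mathbf B}^A([t-1],\widehat{\mathcal K}_t)$, where the second argument is passed to $\bar{\mathbf B}^A$. Pull an arm in $\mathcal C_t$ that maximizes $\langle X_t,\widehat B^A_\kappa\rangle$.

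## 4 Analysis

The following are the five assumptions of [8], read as explained in Remark 1.

**Assumption 1** (Parameter set)**.** $\mathbf B^\star$ has rank $r$ and $\max_\kappa\|B^\star_\kappa\|\le b^\star$. Put $\mu^\star=\sqrt{k/r}\,\max_\kappa\|B^\star_\kappa\|/s_r(\mathbf B^\star)$.

**Assumption 2** (Margin condition)**.** Let $N_a(x)$ be the number of arms $\kappa\ne\kappa^*(x)$ with $\Delta_\kappa(x)\le ab^\star\|x\|$. Then $\mathbb EN_a(X)\le kc_0a$ for all $a>0$.

**Assumption 3** (Arm optimality)**.** There is a set $\mathcal K_{opt}$ of $m$ arms such that every other arm has $\Delta_\kappa(X)\ge h\|X\|$ almost surely. For $\kappa\in\mathcal K_{opt}$, the sets
$$\mathcal U_\kappa=\{x:\Delta_{\kappa'}(x)>h\|x\|\text{ for all }\kappa'\ne\kappa\},\qquad\mathcal V_\kappa=\{x:\Delta_\kappa(x)<h\|x\|\}$$
satisfy $\mathcal P(\mathcal U_\kappa)\ge p^*/m$ and $\mathcal P(\mathcal V_\kappa)\le q^*/m$.

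**Assumption 4** (Diversity)**.** The laws $\mathcal P$, $\mathcal P_{\mathcal U_\kappa}$ and $\mathcal P_{\mathcal V_\kappa}$, for $\kappa\in\mathcal K_{opt}$, are diverse.

**Assumption 5** (Low-rank estimators)**.** Let $\mathcal J\subseteq[t]$ have $n$ rounds, and put
$$\delta=\sqrt{\frac{\gamma_{\min}k}{\gamma_{\max}r}}\,\frac h{64\mu^\star},\qquad L=\frac{\sqrt{c_5}\,(\sigma\vee b^\star/\sqrt d)}{\gamma_{\min}}.$$

1. If the contexts of each arm in $\mathcal J$ are i.i.d. from $\mathcal P$, and $n\ge\max\{c_2(k+d),\,c_3\sigma^2/\delta^2\}\log(kdt)$, then
$$\mathbb P\big(\|\bar{\mathbf B}^F(\mathcal J)-\mathbf B^\star\|_F\ge\delta\big)\le\exp\Big(-\frac{c_1\delta^2n}{r(k+d)}\Big).$$
2. Let $n\ge c_4(k+d)\log(kdt)$. Suppose each $\kappa\in\mathcal K_{opt}$ has a *lower list* of $\lfloor np^*/(2m)\rfloor$ independent draws from $\mathcal P_{\mathcal U_\kappa}$, and an *upper list* of $\lfloor2nq^*/m\rfloor$ independent draws, each from $\mathcal P$ or $\mathcal P_{\mathcal V_\kappa}$. Let $\mathcal D$ be the event that, for every such $\kappa$, the contexts of $\mathcal J^\kappa$ contain the lower list and are contained in the upper list. (This is called approximate independence in [8].) Then
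$$\mathbb P\Big(\mathcal D\cap\Big\{\|\bar{\mathbf B}^A(\mathcal J,\mathcal K_{opt})-\mathbf B^\star\|_F\ge L\sqrt{r(k+d)\log(n)/n}\Big\}\Big)\le\frac1n.$$

**Remark 1.** *We have fixed three points of wording in [8].*

- *The count $N_a$ omits the best arm, and $c_0$ does not depend on $a$. Otherwise Assumption 2 is impossible or empty.*
- *The list lengths are divided by $m$, in agreement with Assumption 3. Otherwise the lower lists would together need more than $n$ rounds once $m>2/p^*$.*
- *Approximate independence is an event, since bandit data have this property only with high probability. Accuracy is required only when the estimator receives the true set $\mathcal K_{opt}$.*

Assumption 2 implies that $X\ne0$ and that $\kappa^*(X)$ is unique, almost surely. The sets $\mathcal U_\kappa$ are disjoint and the sets $\mathcal V_\kappa$ cover almost every context, so $p^*\le1\le q^*$. Also $\mu^\star\ge1$, because $\|\mathbf B^\star\|_F^2\ge r\,s_r(\mathbf B^\star)^2$. Define
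$$\alpha=\max\Big\{\frac1{p^*},\frac{\sigma^2\gamma_{\max}}{h^2\gamma_{\min}^2}\Big\},\qquad\chi=\frac{\gamma_{\max}q^*}{\gamma_{\min}p^*},$$
$$\rho_0=K\max\Big\{\alpha k\Big(1+\frac r{\log(k+d)}\Big),\ \Big(1+c_2+\frac r{c_1\delta^2}\Big)(k+d),\ \frac{c_3\sigma^2}{\delta^2}\Big\},$$
where $K$ is a sufficiently large constant that depends only on $\sigma_X$.

**Theorem 1.** *Under Assumptions 1–5, REAL-Bandit with any $\rho\ge\rho_0$ satisfies, for all $T\ge2$,*
$$\frac{R_T}{b^\star x_{\mathfrak n}}\le C\big(\rho+c_4(k+d)\big)\log T+\frac{Cc_0\chi}{b^{\star2}}\Big(\mu^{\star2}L^2r^2(k+d)+\frac{\sigma^2rkm}{\gamma_{\min}p^*}\Big)\log^2T.\tag{2}$$
*Suppose also that $\rho=\rho_0$ and that*
$$m\le d\qquad\text{or}\qquad\frac{\sigma^2m}{\gamma_{\min}p^*}\le dL^2.\tag{3}$$
*Then*
$$\frac{R_T}{b^\star x_{\mathfrak n}}\le C\,C'\,r(k+d)\log^2T,\tag{4}$$
*where*
$$C'=\alpha+c_2+c_4+\frac{c_1^{-1}+c_3\sigma^2}{\delta^2}+c_0\chi\Big(\alpha^2+\frac{\mu^{\star2}L^2\gamma_{\max}}{\gamma_{\min}h^2}\Big).$$

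No factor of $k$, $d$ or $r$ is hidden in $\delta^{-2}$, since $r\le k$ gives $\delta^{-2}\le64^2\mu^{\star2}\gamma_{\max}/(\gamma_{\min}h^2)$.

The second alternative in (3) is weak. When each observation involves one of $m$ rows, the parametric squared error for $r(k+d)$ unknowns corresponds to $L^2\approx\sigma^2m/\gamma_{\min}$. Condition (3) asks only for a $1/(dp^*)$ fraction of this value.

For comparison, Theorem 1 of [8] takes $\rho=C_0(k+d)$ and asserts
$$\frac{R_T}{b^\star x_{\mathfrak n}}\le C\Big(\frac{C_1r}{kh^2}+C_2\,r(k+d)\Big)\log^2(kdT),\tag{5}$$
with
$$C_0=\max\{\alpha,c_1\},\quad C_1=\frac{c_3\sigma^2h^2}{\delta^2},\quad C_2=c_0c_3\mu^{\star2}\frac{\gamma_{\max}\sqrt{q^*}}{\gamma_{\min}\sqrt{p^*}}\cdot\frac{\sigma\vee b^\star/\sqrt d}{\sqrt{\gamma_{\min}}}+1+C_0.$$

**Proposition 1.** *Inequality (5) is false for every choice of $\rho$, even with $c_1=\dots=c_5=1$ and $m\le d$. Moreover, the term containing $rkm$ cannot be deleted from (2), and (4) fails if condition (3) is dropped.*

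**Remark 2.** *Proposition 1 shows that new constants and an extra term are unavoidable. The remaining change is to $\rho$. The printed value does not involve $c_2$ or $c_3$, so it need not supply the samples that Assumption 5(1) requires. For $k\ge d$ it also gives each arm only $O(C_0\log t)$ forced samples, which can be fewer than the $r$ unknowns in (1). When $r=O(\log k)$, our $\rho_0$ has the printed form: $k+d$ times a dimension-free constant.*

The proof of Theorem 1 uses three lemmas, of which the last two are applications of the first. Put $\ell_t=r+\log t$. Call a random set $I$ of rounds *regular* if the events $\{s\in I\}$ are independent and, given $I$, the contexts $(X_s)_{s\in I}$ are i.i.d. from a diverse law.

**Lemma 1.** *Fix $t\ge2$, an arm $\kappa$, a matrix $\bar{\mathbf B}$ and a finite set $\mathcal J_2$, and define $\widehat B_\kappa$ by (1). Let $\nu'\ge\nu\ge K_0\ell_t$, where $K_0$ is a large constant depending only on $\sigma_X$. Let $I_0,I_1,I_2$ be regular sets with $\mathbb E|I_0|\ge\nu$ and $\mathbb E|I_1|,\mathbb E|I_2|\le\nu'$. Outside an event of probability $Ct^{-3}$, the inclusions $I_0\subseteq\mathcal J_2^\kappa\subseteq I_1\cup I_2$ imply*
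$$\|\widehat B_\kappa-B^\star_\kappa\|\le4\sqrt{\frac{\gamma_{\max}\nu'}{\gamma_{\min}\nu}}\Bigg(2\mu^\star\sqrt{\frac rk}\,\|\bar{\mathbf B}-\mathbf B^\star\|_F+9\sigma\sqrt{\frac{\ell_t}{\gamma_{\min}\nu}}\Bigg).$$

**Lemma 2.** *Let $\rho\ge\rho_0$ and $t>\tau$. The event*
$$\mathcal G_t=\Big\{\max_\kappa\|\widehat B^F_\kappa(\mathcal F_{t-1})-B^\star_\kappa\|<h/4\Big\}$$
*fails with probability at most $Ct^{-2}$. If it holds and round $t$ is unforced, then almost surely*
$$\kappa^*(X_t)\in\mathcal C_t\subseteq\{\kappa:\Delta_\kappa(X_t)<h\|X_t\|\}\subseteq\mathcal K_{opt}.\tag{6}$$

**Lemma 3.** *Let $\rho\ge\rho_0$, and let $t\ge2$ satisfy $t\ge48(\rho+c_4(k+d))\log t$. For a suitable constant $C$, put*
$$e_t^2=C\chi\Big(\frac{\mu^{\star2}L^2r^2(k+d)}k+\frac{\sigma^2rm}{\gamma_{\min}p^*}\Big)\frac{\log t}t.$$
*Let $\mathcal E_t$ be the event that*

- *$\mathcal G_t$ holds;*
- *the candidate sets of the unforced rounds in $[t/2,t)$ have union $\mathcal K_{opt}$; and*
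- *$\|\widehat B^A_\kappa([t-1],\mathcal K_{opt})-B^\star_\kappa\|\le e_t$ for all $\kappa\in\mathcal K_{opt}$.*

*Then $\mathbb P(\mathcal E_t^c)\le Ck/t$.*

*Proof of Theorem 1.* Every gap is at most $2b^\star\|X_t\|$. Hence the rounds up to $t_0=48(\rho+c_4(k+d))\log T$ contribute at most $2b^\star x_{\mathfrak n}t_0$ to $R_T$.

Let $t_0<t\le T$. Then Lemma 3 applies, $t>\tau$, and $\mathbb P(f_t\ne\varnothing)\le2\rho/t$. Suppose that $\mathcal E_t$ holds and the round is unforced. By (6), $\widehat{\mathcal K}_t=\mathcal K_{opt}$, and both $\pi_t$ and $\kappa^*(X_t)$ lie in $\mathcal C_t\subseteq\mathcal K_{opt}$. Their rewards are predicted to within $e_t\|X_t\|$, so $\Delta_{\pi_t}(X_t)\le2e_t\|X_t\|$. If $\pi_t$ is not the best arm, it is therefore counted by $N_{2e_t/b^\star}(X_t)$. Thus, in all cases,
$$\Delta_{\pi_t}(X_t)\le2\|X_t\|\Big(b^\star\,\mathbb I\big(f_t\ne\varnothing\text{ or }\mathcal E_t^c\big)+e_t\,N_{2e_t/b^\star}(X_t)\Big).$$
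The indicator is independent of $X_t$, and $N_a(X_t)$ depends only on the direction of $X_t$. Taking expectations and using Assumption 2 gives
$$\frac{\mathbb E\,\Delta_{\pi_t}(X_t)}{b^\star x_{\mathfrak n}}\le\frac{4\rho+Ck}t+\frac{4c_0k\,e_t^2}{b^{\star2}}.$$
Summing over $t$ proves (2), since $k\le\rho$.

For (4), take $\kappa\in\mathcal K_{opt}$ and $\kappa'\ne\kappa$. On $\mathcal U_\kappa$ we have $h\|X\|<\langle X,B^\star_\kappa-B^\star_{\kappa'}\rangle$. Square this and average under $\mathcal P_{\mathcal U_\kappa}$ to obtain
$$h^2d\,\gamma_{\min}\le4b^{\star2}\gamma_{\max}.$$
So the second summand of (2) is at most
$$\frac{Cc_0\chi\gamma_{\max}}{\gamma_{\min}h^2}\Big(\mu^{\star2}L^2\,\frac rd+\frac{\sigma^2}{\gamma_{\min}p^*}\cdot\frac md\Big)\,r(k+d)\log^2T.$$
By $r\le d$ and (3), this is at most $CC'r(k+d)\log^2T$. The first summand obeys the same bound, because $\rho_0+c_4(k+d)\le CC'r(k+d)$. $\square$

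## Appendix A. Proofs of the lemmas

*Proof of Lemma 1.* Let $\Pi$ be the orthogonal projection on $S^\perp$. Put
$$W=S+\operatorname{span}(B^\star_\kappa),\qquad Q(u)=\sum_{s\in\mathcal J_2^\kappa}\langle X_s,u\rangle^2,$$
and let $M$ be the projection on $S$ of $\sum_{s\in\mathcal J_2^\kappa}\varepsilon_{\kappa,s}X_s$.

*The row is close to $S$.* Since $\mathbf B^\star$ has rank $r$,
$$\|\bar{\mathbf B}\Pi\|_{\rm op}=s_{r+1}(\bar{\mathbf B})\le\|\bar{\mathbf B}-\mathbf B^\star\|_{\rm op}.$$
Hence $\|\mathbf B^\star\Pi\|_{\rm op}\le2\|\bar{\mathbf B}-\mathbf B^\star\|_F$. The vector $B^\star_\kappa$ lies in the row space of $\mathbf B^\star$, so $B^\star_\kappa=\mathbf B^{\star\top}v$ for some $v$ with $\|v\|\le\|B^\star_\kappa\|/s_r(\mathbf B^\star)\le\mu^\star\sqrt{r/k}$. Therefore
$$\|\Pi B^\star_\kappa\|\le2\mu^\star\sqrt{r/k}\,\|\bar{\mathbf B}-\mathbf B^\star\|_F.\tag{7}$$

*The design is well conditioned on $W$.* By (F1), outside probability $3t^{-3}$ we have $|I_0|\ge2\nu/3$ and $|I_1|,|I_2|\le3\nu'/2$. Pad the samples of $I_1$ and $I_2$ with independent draws to size $\lfloor3\nu'/2\rfloor$. Apply (F2), with $x=3\log t$, to each of the three samples, conditionally on its own index set. A sum of squares increases with its index set. So, outside probability $Ct^{-3}$, the inclusions imply
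$$\lambda\|u\|^2\le Q(u)\le\Lambda\|u\|^2\quad(u\in W),\qquad\lambda=\gamma_{\min}\nu/3,\quad\Lambda=5\gamma_{\max}\nu'.\tag{8}$$

*The noise is small.* The arm $\pi_s$ is chosen before $\varepsilon_{\kappa,s}$ is seen. Conditioning on one round at a time gives, for each unit $u\in S$ and each real $\theta$,
$$\mathbb E\exp\big(\theta\langle M,u\rangle-\theta^2\sigma^2Q(u)/2\big)\le1.$$
Markov's inequality, optimized over $\theta$, yields
$$\mathbb P\big(\langle M,u\rangle>\sigma\sqrt{6\Lambda\ell_t},\ Q(u)\le\Lambda\big)\le e^{-3\ell_t}.$$
The unit sphere of $S$ has a $\frac12$-net of at most $5^r$ points [11, Lemma 5.2], and $\|M\|$ is at most twice the maximum of $\langle M,u\rangle$ over this net. So, outside probability $5^re^{-3\ell_t}\le t^{-3}$, (8) implies
$$\|M\|\le5\sigma\sqrt{\Lambda\ell_t}.\tag{9}$$

*Conclusion.* Let $\tilde\beta$ be the noiseless fit, that is, the minimizer of $Q(\beta-B^\star_\kappa)$ over $\beta\in S$. Comparing it with the projection of $B^\star_\kappa$ on $S$ gives
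$$\lambda\|\tilde\beta-B^\star_\kappa\|^2\le Q(\tilde\beta-B^\star_\kappa)\le Q(\Pi B^\star_\kappa)\le\Lambda\|\Pi B^\star_\kappa\|^2.$$
Subtracting the normal equations of the two fits shows that $z=\widehat B_\kappa-\tilde\beta$ satisfies $Q(z)=\langle M,z\rangle$. Hence $\|z\|\le\|M\|/\lambda$, and
$$\|\widehat B_\kappa-B^\star_\kappa\|\le\sqrt{\Lambda/\lambda}\,\|\Pi B^\star_\kappa\|+\|M\|/\lambda.$$
Now insert (7) and (9). $\square$

We will apply Lemma 1 after conditioning on the rounds before $\mathcal J_2$ and, in one case, on the set of forced rounds. This is legitimate because each noise variable in $\mathcal J_2$ remains independent of the past and of the current context and arm.

We also record two elementary estimates for $t>\tau$. First, $t\ge\rho\ge k+d$, so the definition of $\rho_0$ gives
$$\log(kdt)\le3\log t,\qquad\rho\log t\ge K\alpha k\ell_t.\tag{10}$$
Second, $\rho/s\le\mathbb P(f_s\ne\varnothing)\le2\rho/s$ for $s>\tau$. Comparing sums with integrals and using $\rho\ge K\ge24$,
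$$\mathbb E|\mathcal F_{t-1}|\ge\tau-1+\rho\log\frac t{\tau+1}\ge\rho\log t,\qquad\mathbb E|\mathcal F_t|\le\tau+2\rho\log\frac t\rho=2\rho\log t.\tag{11}$$

*Proof of Lemma 2.* By (11) and (F1), outside probability $t^{-2}$ both halves $\mathcal J_1,\mathcal J_2$ of $\mathcal F_{t-1}$ have at least $\frac14\rho\log t$ rounds. Condition on such a set $\mathcal F_{t-1}$. The arms pulled in it are independent, uniform, and independent of the contexts.

By (10) and the definition of $\rho_0$, Assumption 5(1) applies to $\mathcal J_1$. It gives $\|\bar{\mathbf B}^F-\mathbf B^\star\|_F<\delta$ outside probability $t^{-K/4}\le t^{-2}$.

Condition also on the rounds before $\mathcal J_2$, and apply Lemma 1 with
$$I_0=I_1=\mathcal J_2^\kappa,\qquad I_2=\emptyset,\qquad\nu=\nu'=|\mathcal J_2|/k\ge K\alpha\ell_t/4.$$
By the definitions of $\delta$ and $\alpha$, the error in row $\kappa$ is at most $h/8+72h/\sqrt K<h/4$. A union bound over the $k\le t$ arms proves the first claim.

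On $\mathcal G_t$, the estimated gap of every arm differs from its true gap by less than $\frac h2\|X_t\|$. The set $\mathcal C_t$ consists of the arms whose estimated gap is at most $\frac h2\|X_t\|$. This gives the first two relations in (6), and Assumption 3 gives the last. $\square$

*Proof of Lemma 3.* The hypothesis implies $t>\tau$. The halves of $[t-1]$ are $\mathcal J_1=[n]$, with $n=\lfloor(t-1)/2\rfloor\ge t/3$, and $\mathcal J_2=\{s:t/2\le s<t\}$. Put
$$\nu=\frac{tp^*}{4m},\qquad\nu'=\frac{tq^*}m,\qquad n_0=\frac n{8m}.$$
By (10) and (11), $\nu\ge12K\ell_t$ and $\mathbb E|\mathcal F_t|\le n/8$.

Let $\mathcal H$ be the intersection of the events $\mathcal G_s$ over $\max\{n_0,\tau\}<s\le t$. Lemma 2 gives $\mathbb P(\mathcal H^c)\le C/n_0\le Ck/t$. All rounds up to $\tau$ are forced. So on $\mathcal H$, (6) shows that for $n_0<s<t$ and $\kappa\in\mathcal K_{opt}$,
$$\big(f_s=\varnothing\text{ and }X_s\in\mathcal U_\kappa\big)\ \Longrightarrow\ \pi_s=\kappa\ \Longrightarrow\ \big(f_s=\kappa\text{ or }X_s\in\mathcal V_\kappa\big).\tag{12}$$
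The outer conditions depend only on $(f_s,X_s)$, so they are independent across rounds. We never condition on $\mathcal H$.

*First half.* For each $\kappa\in\mathcal K_{opt}$, consider the sets
$$\begin{aligned}
I_0'&=\{n_0<s\le n:f_s=\varnothing,\ X_s\in\mathcal U_\kappa\},&\qquad\mathbb E|I_0'|&\ge\frac{3np^*}{4m},\\
I_1'&=\{s\le n:s\le n_0\text{ or }f_s=\kappa\},&\mathbb E|I_1'|&\le\frac n{8m}+\frac n{8k}\le\frac{nq^*}{4m},\\
I_2'&=\{s\le n:s\notin I_1',\ X_s\in\mathcal V_\kappa\},&\mathbb E|I_2'|&\le\frac{nq^*}m.
\end{aligned}$$
On $\mathcal H$, (12) gives $I_0'\subseteq\mathcal J_1^\kappa\subseteq I_1'\cup I_2'$. By (F1), outside probability $3t^{-3}$,
$$|I_0'|\ge\frac{np^*}{2m},\qquad|I_1'|\le\frac{nq^*}{2m},\qquad|I_2'|\le\frac{3nq^*}{2m}.$$

Given $I_0'$, its contexts are i.i.d. from $\mathcal P_{\mathcal U_\kappa}$. Given $(I_1',I_2')$, their contexts are independent, with laws $\mathcal P$ and $\mathcal P_{\mathcal V_\kappa}$ respectively. Truncate each sample, or pad it with independent draws, to a fixed length. The first sample fills the lower list of Assumption 5(2). The third fills $\lfloor3nq^*/(2m)\rfloor$ places of the upper list, and the second fills the rest.

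For these lists, $\mathcal D$ holds outside probability $Ck/t$. Since $n\ge c_4(k+d)\log(kdt)$, Assumption 5(2) shows that, outside probability $Ck/t$,
$$\|\bar{\mathbf B}^A(\mathcal J_1,\mathcal K_{opt})-\mathbf B^\star\|_F\le L\sqrt{3r(k+d)\log(t)/t}.\tag{13}$$

*Second half.* Condition on the first $n$ rounds, which fixes the matrix in (13). The sets
$$I_0=\{s\in\mathcal J_2:f_s=\varnothing,\ X_s\in\mathcal U_\kappa\},\quad I_1=\{s\in\mathcal J_2:f_s=\kappa\},\quad I_2=\{s\in\mathcal J_2:X_s\in\mathcal V_\kappa\}$$
are regular, with
$$\mathbb E|I_0|\ge\frac{7np^*}{8m}\ge\nu,\qquad\mathbb E|I_1|\le\frac tk\le\nu',\qquad\mathbb E|I_2|\le\nu'.$$
On $\mathcal H$, (12) gives the inclusions required by Lemma 1. That lemma and (13) bound the error in row $\kappa$ by $e_t$, because $\nu'/\nu=4q^*/p^*$ and $\ell_t\le3r\log t$.

Finally, $I_0$ is nonempty outside probability $t^{-3}$, by (F1). On $\mathcal H$, arm $\kappa$ is then a candidate in some unforced round of $\mathcal J_2$, and by (6) every candidate in those rounds lies in $\mathcal K_{opt}$. A union bound over $\kappa$ completes the proof. $\square$

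## Appendix B. Proof of Proposition 1

This appendix is not used in the proof of Theorem 1.

**The instances.** Let $r\ge3$, $k=2^r$, $d=r^2$ and $0<\eta\le1/(4k)$. The noise is standard Gaussian. The coordinates $X^1,\dots,X^d$ of the context are independent. The first is uniform on $\{0,\pm1,\pm2\}$, and the others are uniform on $\{\pm1,\pm2\}$.

Index the arms by $(\omega,z)$, where $\omega\in\{\pm1\}$ and $z=(z_2,\dots,z_r)\in\{\pm1\}^{r-1}$. For each sign vector $\theta=(\theta_z)$, set
$$B^\star_{(\omega,z)}=\big(\omega,\ (1+\eta\omega\theta_z)z_2,\ z_3,\dots,z_r,\ 0,\dots,0\big).$$

Let $z(X)$ be the vector of signs of $X^2,\dots,X^r$, and write $z=z(X)$. If $X^1\ne0$, the best arm is $(\operatorname{sign}X^1,z)$, and every other gap is at least $2-4\eta>1$. If $X^1=0$, the best arm is $(\theta_z,z)$, the arm $(-\theta_z,z)$ has gap in $[2\eta,4\eta]$, and every other gap exceeds $1$.

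**The assumptions hold.**

1. At $\eta=0$ the $r$ nonzero columns are orthogonal and have norm $\sqrt k$. The perturbation has operator norm $\eta\sqrt k$. So the rank is $r$, we may take $b^\star=2\sqrt r$, and $\mu^\star\le2$.
2. We have $b^\star\|X\|\le4r^2$. Thus $N_a\ge1$ requires $a\ge\eta/(2r^2)$, and $N_a\ge2$ requires $a\ge1/(4r^2)$. Since $N_a\le k$, we may take $c_0=2r^2/(k\eta)$.
3. Take $h=1/(2r)$, so that $h\|X\|\in[\frac14,1]$. On the support of $X$,
$$\mathcal U_{(\omega,z)}=\{z(X)=z,\ \omega X^1>0\},\qquad\mathcal V_{(\omega,z)}=\{z(X)=z,\ \omega X^1\ge0\}.$$
Hence $m=k$, $p^*=4/5$ and $q^*=6/5$.
4. Under each law in Assumption 4, the coordinates are independent, bounded by $2$, and have variance at least $\frac14$. So we may take $\gamma_{\min}=\frac14$ and $\gamma_{\max}=4d$. For any $v$, we have $|\mathbb E\langle v,X\rangle|\le(v^\top\Sigma v)^{1/2}$. By Hoeffding's lemma, the centered part of $\langle v,X\rangle$ is sub-Gaussian with parameter $2\|v\|\le4(v^\top\Sigma v)^{1/2}$. Thus $\sigma_X$ is an absolute constant.
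5. Let both matrix estimators return $\mathbf B^\star$. Then Assumption 5 holds with $c_1=\dots=c_5=1$.

The algorithm uses these estimators only through $S$, which is the span of the first $r$ coordinate vectors. It is therefore the same policy for every $\theta$.

**A lower bound for every policy.** Let $T=\lfloor k/(32\eta^2)\rfloor$. Let $\mathbb P_\theta$ be the law of the first $T$ rounds, including the policy's randomization. Let $\theta^z$ be $\theta$ with entry $z$ reversed, and let $T_z$ count the pulls of the arms $(\pm1,z)$.

Reversing $\theta_z$ affects only these two arms, and changes their mean rewards by at most $4\eta$. By the chain rule,
$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta^z})\le8\eta^2\,\mathbb E_\theta T_z.$$
The average of the right side over the $k/2$ values of $z$ is $16\eta^2T/k\le\frac12$. By the inequalities of Pinsker and Jensen, the average of $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^z})$ over $z$ is at most $\frac12$.

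Given $X_t^1=0$ and $z(X_t)=z$, the first entry of $\pi_t$ is a guess of $\theta_z$. Its error probabilities under $\theta$ and $\theta^z$ sum to at least $1-\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^z})$. Averaged over $\theta$ and $z$, the guess is therefore wrong with probability at least $\frac14$. A wrong guess costs at least $2\eta$, and $\mathbb P(X_t^1=0)=\frac15$. Hence, for some $\theta$,
$$R_T\ge\frac{\eta T}{10}\ge\frac k{640\,\eta}.\tag{14}$$

**The printed constants fail.** Take $r=3$, so that $m=8\le d=9$. Multiply $\mathbf B^\star$, the noise, $b^\star$ and $h$ by $\eta$. The assumptions still hold with the same $c_0,\dots,c_5$, and (14) gives $R_T/(b^\star x_{\mathfrak n})\ge1/(C\eta)$.

On the other hand, $c_0=O(1/\eta)$ and $\sigma\vee b^\star/\sqrt d=O(\eta)$, while $\sigma/h$ and $\sigma/\delta$ stay bounded. So $C_0$, $C_1/h^2$ and $C_2$ stay bounded, and the right side of (5) is $O(\log^2(1/\eta))$. Letting $\eta\to0$ refutes (5).

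**The extra term is needed.** Return to the unscaled instances, take $\eta=1/(4k)$, and let $r\to\infty$. Then $T=k^3/2$, and (14) gives $R_T\ge k^2/160$.

Each of $d$, $b^\star$, $x_{\mathfrak n}$, $c_0$, $\chi$, $L$, $C'$, $\rho_0/k$ and $\log T$ is bounded by a polynomial in $r=\log_2k$. So either (4), or (2) without its $rkm$ term, would give $R_T\le k\cdot\operatorname{polylog}(k)$. This is a contradiction. $\square$
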